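# A Short Proof of the Misclustering Bound for Covariate-Assisted Spectral Clustering of Heterogeneous Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral clustering can combine the edges of a network having several node types with covariates measured on its nodes. Kusari, Roy and Sengupta (2026a) stated a bound on the number of nodes that this procedure misclusters.

We give a short proof that uses only elementary linear algebra and the matrix Bernstein inequality. One random matrix controls the edges and the degrees together, and the covariates require only the variance of a product of two independent scalars.

The original statement is false when the number of covariates is very large, so it needs a correction. We prove it as stated, with a smaller constant and without its signal-to-noise hypothesis, for up to $3n_{\min}^2\log(8N/\epsilon)$ covariates. Here $N$ is the number of nodes, $n_{\min}$ is the smallest block size and $\epsilon$ is the failure probability. A counterexample shows that this range has the best possible order for balanced blocks. For any number of covariates, the same proof gives a corrected bound, which implies the theorem in the authors' revised version.

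## 1. Introduction

A community detection method is judged largely by how many nodes it places in the wrong group. For spectral methods, bounds on this number are usually assembled from several concentration and perturbation results. The assembly becomes long when the method uses both a normalized graph and nodal covariates. This paper shows that much of it can be removed.

### 1.1 Background and Related Work

Rohe et al. (2011) bounded the misclustering rate of spectral clustering under the stochastic blockmodel. Qin and Rohe (2013) treated the regularized Laplacian. Like Oliveira (2009) and Chung and Radcliffe (2011), they used one tail bound for the adjacency matrix and another for the degrees. Subsequently, Sengupta and Chen (2015) allowed several node types, and Binkiewicz et al. (2017) allowed covariates.

The closest work is Kusari et al. (2026a), abbreviated KRS below. Their main result, Theorem 4, covers both features by following the proof of Binkiewicz et al. The argument expands a matrix variance through fourth moments and splits the graph error into an adjacency term and a degree term. It then applies a low-rank approximation lemma of McSherry (2001) and the theorem of Davis and Kahan (1970).

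That last step treats the population matrix as having rank equal to the number of blocks, although the covariate variances add a diagonal matrix to it. A revised version (Kusari et al., 2026b) accounts for this diagonal by adding its norm to the error term, and keeps the same sequence of intermediate results. Our comparisons of proof details refer to the original version.

### 1.2 Our Contributions

The proof has three simplifications.

1. **The degrees need no separate tail bound.** We apply concentration to the rescaled combinatorial Laplacian $D-A$ and read the degree deviations from its diagonal. The graph noise and the covariate noise are then both centered sums of independent rank-one matrices. The two concentration hypotheses of KRS become the same condition applied to these two sums.
2. **No matrix variance is expanded.** The covariate parameter in the theorem already bounds the sum of the *entrywise* variances. One scalar identity therefore replaces the fourth-moment matrix calculation.
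3. **No perturbation theorem is imported.** Projecting the eigenvector equation bounds the $K$-means cost of the true partition. This removes the low-rank approximation, the localization of the sample eigenvalues, and the hypothesis that ensured that localization.

Several ingredients are borrowed. Applying matrix concentration to the edge decomposition of $D-A$ is familiar from graph sparsification (Spielman and Srivastava, 2011), where it is also well known that approximating the Laplacian approximates the degrees. The comparison of the two degree normalizations is as in Chung and Radcliffe (2011). The third item is a short form, for positive semidefinite matrices, of the calculation of Yu et al. (2015, Theorem 2). The cost of the true partition is used by Peng et al. (2017), and the final count follows Rohe et al. (2011).

Sections 2 and 3 give the notation and the algorithm. Section 4 states the results and Section 5 concludes. Section 6 contains all proofs, ending with the counterexample, which the main proof does not use.

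## 2. Preliminaries on Graphs and Random Matrices

We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, $\lambda_j(\cdot)$ for the $j$th largest eigenvalue and $\preceq$ for the semidefinite order.

Let $A$ be a symmetric $N\times N$ matrix with nonnegative entries, and let $\tau\ge0$. Put
$$
D=\operatorname{diag}(A\mathbf 1),\qquad D_\tau=D+\tau I,\qquad L=D_\tau^{-1/2}AD_\tau^{-1/2},
$$
with the convention $0^{-1/2}=0$. The identity $x^\top(D\pm A)x=\frac12\sum_{i,j}A_{ij}(x_i\pm x_j)^2$ gives
$$
\|L\|\le1,\qquad D-A=\sum_{i<j}A_{ij}(e_i-e_j)(e_i-e_j)^\top. \tag{1}
$$

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 6.1, applied to both signs). If $Y_k$ are finitely many independent, centered, symmetric $N\times N$ random matrices with $\|Y_k\|\le b$ and $\|\sum_k\mathbb EY_k^2\|\le v$, then for $s>0$,
$$
\Pr\Big(\Big\|\sum_kY_k\Big\|\ge s\Big)\le2N\exp\Big(-\frac{s^2}{2v+2bs/3}\Big).
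$$
Fix $\epsilon\in(0,1)$ and put $\ell=\log(8N/\epsilon)>2$. If $v\ge3b^2\ell$, then $s=\sqrt{3v\ell}$ satisfies $bs\le v$. Hence
$$
v\ge3b^2\ell\quad\Longrightarrow\quad\Pr\Big(\Big\|\sum_kY_k\Big\|>\sqrt{3v\ell}\Big)\le2Ne^{-\ell}=\frac\epsilon4. \tag{2}
$$

## 3. Methodology

The data are an adjacency matrix $A\in\{0,1\}^{N\times N}$ and a covariate matrix $X\in[-J,J]^{N\times R}$. Each node has one of $T$ known types, and each type contains $K$ unknown communities. We call these $m=TK$ groups *blocks* and assume $N>m$. For fixed $\alpha,\tau\ge0$, the procedure analyzed by KRS is as follows.

1. Form $\tilde L=L^2+\alpha XX^\top$.
2. Let $U\in\mathbb R^{N\times m}$ contain orthonormal eigenvectors for its $m$ largest eigenvalues.
3. Within each type, split the rows of $U$ into $K$ nonempty clusters that minimize the within-cluster sum of squares.

We write $C_i$ for the centroid assigned to node $i$.

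## 4. Theoretical Results

### 4.1 Model Assumptions

Let $Z\in\{0,1\}^{N\times m}$ be the fixed block membership matrix, and let $n_{\min}\ge1$ and $n_{\max}$ be the smallest and largest block sizes. Let $\Pi$ be the orthogonal projection onto the column space $\operatorname{col}(Z)$. Thus $\Pi$ averages over blocks.

For a symmetric $P\in[0,1]^{m\times m}$, put $\mathcal A=ZPZ^\top$. The entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means $\mathcal A_{ij}$. Loops may be present or absent.

The entries of $X$ are independent, and the mean and variance of $X_{ik}$ depend on $i$ only through its block. Independence between columns is used in the proof of KRS and is stated explicitly in their revision.

Define $\mathcal D,\mathcal D_\tau,\mathcal L$ from $\mathcal A$ as in Section 2. The population matrix is
$$
\tilde{\mathcal L}=\mathcal L^2+\alpha\,\mathbb E(XX^\top)=B+\alpha\Sigma,
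\qquad B=\mathcal L^2+\alpha(\mathbb EX)(\mathbb EX)^\top,
$$
where $\Sigma$ is diagonal with $\Sigma_{ii}=\sum_k\operatorname{Var}X_{ik}$. Let $c_1,\dots,c_m$ be the values of $\Sigma_{ii}$ on the blocks, with mean $\bar c$ and extremes $c_{\min},c_{\max}$. Put
$$
\mathfrak X=\max_g|c_g-\bar c|,\qquad\lambda_j=\lambda_j(\tilde{\mathcal L}),\qquad\lambda_*=\lambda_m(B).
$$
In the notation of KRS, $B=Z\tilde PZ^\top$ and $\lambda_*=\lambda_{TK}(\tilde P\tilde W)$, where $\tilde W=Z^\top Z$.

The noise is measured by
$$
\bar\omega=\sum_{k=1}^R\Big\{\sum_i\mathbb EX_{ik}^2\sum_j\operatorname{Var}X_{jk}+\sum_i\mathbb EX_{ik}^4\Big\},\qquad\varpi=8\alpha^2\bar\omega,
$$
$$
\rho=\min_i\mathcal D_{ii}+\tau,\qquad S=3\alpha NJ^2,\qquad\delta=12\rho^{-1/2}+\varpi^{1/2}.
$$
The factor $8\alpha^2$ is missing from the main text of KRS, but appears in their proof and in their revision. Our upper bounds hold for any choice of $\varpi\ge2\alpha^2\bar\omega$.

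We use three hypotheses of KRS, allowing equality in the last two:
$$
\text{(C1)}\ \ \lambda_*>2\alpha\mathfrak X,\qquad
\text{(C2)}\ \ \rho\ge3\ell,\qquad
\text{(C3)}\ \ \varpi\ge3S^2\ell .
$$
They also assume (C4), namely $\delta\sqrt{3\ell}\le\lambda_m/2$, which we do not need.

### 4.2 Consistency of the Procedure

#### 4.2.1 The Population Eigenspace

Let $\mathcal U\in\mathbb R^{N\times m}$ contain orthonormal eigenvectors of $\tilde{\mathcal L}$ for $\lambda_1,\dots,\lambda_m$, and let $\mathcal U_i$ be its $i$th row.

**Lemma 1.** *Under (C1), we have $\mathcal U\mathcal U^\top=\Pi$, $\lambda_{m+1}\le\alpha c_{\max}$, and*
$$
\lambda_m-\lambda_{m+1}\ge\lambda_*-\alpha(c_{\max}-c_{\min})>0.
$$
*Rows of $\mathcal U$ from the same block are equal, and rows from different blocks are at distance at least $\sqrt{2/n_{\max}}$.*

In particular, $\mathcal U_i$ is the population centroid of node $i$.

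#### 4.2.2 Concentration

Write $E=\tilde L-\tilde{\mathcal L}$.

**Theorem 2.** *Under (C2) and (C3), with probability at least $1-\epsilon$,*
$$
\|E\|\le\tfrac32\,\delta\sqrt{3\ell}.
$$

The corresponding bound of KRS does not have the factor $3/2$. The next step more than recovers this loss.

#### 4.2.3 The Cost of the True Partition

Let $O$ be an orthogonal matrix minimizing $\|UO^\top-\mathcal U\|_{\mathrm F}$. As in KRS, the set $\mathcal M_t$ of *misclustered* nodes consists of the nodes $i$ of type $t$ for which
$$
\|C_iO^\top-\mathcal U_i\|>\|C_iO^\top-\mathcal U_j\|\quad\text{for some node }j\text{ of type }t.
$$
By Lemma 1 and the triangle inequality, under (C1) every $\mathcal M_t$ is contained in
$$
\mathcal G=\{i:\|C_i-\mathcal U_iO\|\ge(2n_{\max})^{-1/2}\}.
$$
Put $y=\|(I-\Pi)U\|_{\mathrm F}\le\sqrt m$. Then $y^2$ is the within-cluster sum of squares of the true partition.

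**Theorem 3.** *Under (C1), every realization of the data satisfies*
$$
(\lambda_m-\lambda_{m+1})\,y\le2\sqrt m\,\|E\|\qquad\text{and}\qquad|\mathcal G|\le12\,n_{\max}\,y^2 .
$$

#### 4.2.4 The Misclustering Bound

The main result follows by combining these statements.

**Theorem 4.** *Under (C1)–(C3), with probability at least $1-\epsilon$,*
$$
\sum_{t=1}^T|\mathcal M_t|\le|\mathcal G|\le330\,m\,n_{\max}\,\delta^2\,
\min\left\{\frac{\ell}{(\lambda_m-\lambda_{m+1})^2},\ \frac{\ell+R/n_{\min}^2}{\lambda_m^2}\right\}.
$$

For comparison, Theorem 4 of KRS asserts under (C1)–(C4) that, with probability at least $1-\epsilon$,
$$
|\mathcal M_t|\le\frac{c\,m\,n_{\max}\,\delta^2\ell}{\lambda_m^2}. \tag{3}
$$
Their proof takes $\lambda_{m+1}=0$ and obtains $c=1536$.

The revised theorem assumes (C2), (C3) and $\eta\le\lambda_*/2$, where $\eta=\delta\sqrt{3\ell}+\alpha c_{\max}$. It counts the nodes of type $t$ for which $\|C_i-\mathcal U_iO\|$ is at least half the minimum distance between distinct population centroids of that type. These nodes also belong to $\mathcal G$. The bound on their number is a constant times $m\,n_{\max}\eta^2/\lambda_*^2$.

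**Corollary 5.** *Assume (C2) and (C3).*

*(a) Suppose that (C1) holds, and that either $R\le3n_{\min}^2\ell$ or $\lambda_{m+1}\le\lambda_m/2$. Then, with probability at least $1-\epsilon$, inequality (3) holds with $c=1320$, even with $\sum_t|\mathcal M_t|$ on the left.*

*(b) Suppose that $\eta\le\lambda_*/2$. Then, with probability at least $1-\epsilon$,*
$$
|\mathcal G|\le1320\,m\,n_{\max}\,\delta^2\ell/\lambda_*^2 .
$$

Part (b) implies the revised theorem and removes the term $\alpha c_{\max}$ from its numerator. The next result shows that (3) cannot be proved without a restriction like the one in part (a).

**Proposition 6.** *Fix $\epsilon\in(0,1)$. Let $N=4n\to\infty$ and $R/(N^2\log N)\to\infty$. There are models with $T=K=2$, four blocks of size $n$ and nonsingular $P$ that satisfy (C1)–(C4) for large $n$, and for which*
$$
\frac{m\,n_{\max}\,\delta^2\ell}{\lambda_m^2}=o(n)\qquad\text{but}\qquad\Pr(|\mathcal M_1|\ge n/4)\to1 .
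$$

Intuitively, pure-noise covariates raise all population eigenvalues by the same amount, so they make $\lambda_m$ large without adding information. The example has $8\alpha^2=1$, so it applies whether or not that factor is included in $\varpi$.

## 5. Conclusion

The misclustering bound follows from concentration of two rank-one sums and a projection of the eigenvector equation. In general its denominator should be the squared eigengap. For a fixed number of balanced blocks, the eigenvalue $\lambda_{TK}$ may replace the gap when $R=O(N^2\log N)$, and the replacement can fail for any larger order of $R$.

## 6. Supplementary

### Proof of Lemma 1

The diagonal matrices $\mathcal D_\tau$ and $\Sigma$ are constant on blocks, so they commute with $\Pi$. It follows that the positive semidefinite matrix $B$ has its range in $\operatorname{col}(Z)$, and that $\tilde{\mathcal L}=B+\alpha\Sigma$ commutes with $\Pi$.

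On the $m$-dimensional space $\operatorname{col}(Z)$, the eigenvalues of $\tilde{\mathcal L}$ are at least $\lambda_*+\alpha c_{\min}$. On its orthogonal complement they are at most $\alpha c_{\max}$. Since $c_{\max}-c_{\min}\le2\mathfrak X$, condition (C1) makes the first number larger. This gives the eigenvalue bounds and $\mathcal U\mathcal U^\top=\Pi$.

Finally, $\|\mathcal U_i-\mathcal U_j\|^2=(e_i-e_j)^\top\Pi(e_i-e_j)$. This is zero within a block, and otherwise is the sum of the reciprocals of the two block sizes. $\square$

### Proof of Theorem 2

**Step 1: The covariates.** Let $X_k$ be the $k$th column of $X$, and put $Y_k=\alpha(X_kX_k^\top-\mathbb EX_kX_k^\top)$. Then $\|Y_k\|\le S$. For independent scalars $\xi,\zeta$,
$$
\operatorname{Var}(\xi\zeta)=\mathbb E\xi^2\operatorname{Var}\zeta+(\mathbb E\zeta)^2\operatorname{Var}\xi
\le\mathbb E\xi^2\operatorname{Var}\zeta+\mathbb E\zeta^2\operatorname{Var}\xi .
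$$
Using this for $i\ne j$, and $\operatorname{Var}(\xi^2)\le\mathbb E\xi^4$ for $i=j$, we get
$$
\Big\|\sum_k\mathbb EY_k^2\Big\|\le\sum_k\mathbb E\|Y_k\|_{\mathrm F}^2
=\alpha^2\sum_{k,i,j}\operatorname{Var}(X_{ik}X_{jk})\le2\alpha^2\bar\omega\le\varpi .
$$
By (C3) and (2), $\alpha\|XX^\top-\mathbb EXX^\top\|\le\sqrt{3\varpi\ell}$ with probability at least $1-\epsilon/4$.

**Step 2: The graph.** Put $\Delta=\mathcal D_\tau^{-1/2}$ and $u_{ij}=\Delta(e_i-e_j)$, so that $\|u_{ij}\|^2\le2/\rho$. By (1),
$$
W:=\Delta\{(D-A)-(\mathcal D-\mathcal A)\}\Delta=\sum_{i<j}(A_{ij}-\mathcal A_{ij})\,u_{ij}u_{ij}^\top .
$$
The summands are independent and centered, with norm at most $2/\rho$. The sum of their expected squares is at most
$$
\frac2\rho\sum_{i<j}\mathcal A_{ij}u_{ij}u_{ij}^\top=\frac2\rho\,\Delta(\mathcal D-\mathcal A)\Delta\preceq\frac2\rho(I-\mathcal L)\preceq\frac4\rho I .
$$
With $b=2/\rho$ and $v=4/\rho$, the condition in (2) is exactly (C2). So with probability at least $1-\epsilon/4$,
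$$
\|W\|\le2a,\qquad\text{where }a=\sqrt{3\ell/\rho}\le1 .
$$
On this event $h:=\|W\|+1/\rho\le13a/6$, because $1/\rho=a^2/(3\ell)\le a/6$.

Let $G$ be the nonnegative diagonal matrix $\Delta D_\tau^{1/2}$. Then $\Delta A\Delta=GLG$, and
$$
W=(G^2-I)-(GLG-\mathcal L).
$$
The diagonal entries of $GLG-\mathcal L=\Delta(A-\mathcal A)\Delta$ have absolute value at most $1/\rho$. Comparing diagonals therefore gives $\|G-I\|\le\|G^2-I\|\le h$. Since $\|L\|\le1$,
$$
\|L-\mathcal L\|\le\|L-GLG\|+\|G^2-I\|+\|W\|\le(2h+h^2)+h+h .
$$
Now $L^2-\mathcal L^2=L(L-\mathcal L)+(L-\mathcal L)\mathcal L$, and both squares lie between $0$ and $I$. Considering $h\le1/8$ and $h>1/8$ separately, we obtain
$$
\|L^2-\mathcal L^2\|\le\min\{8h+2h^2,\,1\}\le\tfrac{33}4h\le18a .
$$

A union bound over the two steps gives $\|E\|\le18a+\sqrt{3\varpi\ell}\le\frac32\delta\sqrt{3\ell}$ with the stated probability. $\square$

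### Proof of Theorem 3

Write $\tilde LU=U\Lambda$ with $\Lambda$ diagonal, and put $H=(I-\Pi)U$. Since $\Pi$ commutes with $\tilde{\mathcal L}$, multiplying by $I-\Pi$ gives
$$
H\Lambda=\tilde{\mathcal L}H+(I-\Pi)EU .
$$
By the min–max principle, every diagonal entry of $\Lambda$ is at least $\lambda_m-\|E\|$. By Lemma 1, the positive semidefinite matrix $\tilde{\mathcal L}$ has norm $\lambda_{m+1}$ on the range of $I-\Pi$. Taking Frobenius norms,
$$
(\lambda_m-\|E\|)\,y\le\lambda_{m+1}\,y+\sqrt m\,\|E\| .
$$
As $y\le\sqrt m$, the first inequality follows.

Let $Q$ be the matrix with rows $C_i$. The true partition is a candidate for $K$-means within every type, so $\|Q-U\|_{\mathrm F}\le y$. Let $s_1,\dots,s_m\in[0,1]$ be the singular values of $\mathcal U^\top U$. The choice of $O$ gives
$$
\|U-\mathcal UO\|_{\mathrm F}^2=2\sum_j(1-s_j)\le2\sum_j(1-s_j^2)=2(m-\|\Pi U\|_{\mathrm F}^2)=2y^2 .
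$$
Therefore
$$
\frac{|\mathcal G|}{2n_{\max}}\le\|Q-\mathcal UO\|_{\mathrm F}^2\le(1+\sqrt2)^2y^2\le6y^2 .\qquad\square
$$

### Proof of Theorem 4

On the event of Theorem 2, Theorem 3 gives
$$
(\lambda_m-\lambda_{m+1})\,y\le\delta\sqrt{27m\ell}. \tag{4}
$$
Together with $|\mathcal G|\le12n_{\max}y^2$, this proves the first bound, with constant $324$.

For the second bound, put $v_k=\sum_i\operatorname{Var}X_{ik}$. Then $\sum_kv_k^2\le\bar\omega$, so
$$
n_{\min}c_{\max}\le\operatorname{tr}\Sigma=\sum_kv_k\le\sqrt{R\bar\omega}.
$$
Hence $\lambda_{m+1}\le\alpha c_{\max}\le\delta\sqrt{R/2}/n_{\min}$. Using (4), $y\le\sqrt m$ and the Cauchy–Schwarz inequality,
$$
\lambda_m^2y^2\le m\delta^2\Big(\sqrt{27\ell}+\frac{\sqrt{R/2}}{n_{\min}}\Big)^2
\le\frac{55}2\,m\delta^2\Big(\ell+\frac R{n_{\min}^2}\Big).
$$
Multiplying by $12n_{\max}/\lambda_m^2$ completes the proof. $\square$

### Proof of Corollary 5

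In (a), either assumption makes the minimum in Theorem 4 at most $4\ell/\lambda_m^2$.

In (b), we have $\alpha\mathfrak X\le\alpha c_{\max}<\lambda_*/2$. Thus (C1) holds, and Lemma 1 gives $\lambda_m-\lambda_{m+1}\ge\lambda_*/2$. The first bound of Theorem 4 now applies. $\square$

### Proof of Proposition 6

Take $J=\tau=1$, $\alpha=8^{-1/2}$ and $P=\frac12\mathbf 1\mathbf 1^\top+N^{-3}I_4$, with no loops. Let the entries of $X$ be independent and uniform on $[-1,1]$, independently of $A$.

**Step 1: The hypotheses.** We have $\Sigma=(R/3)I$, so $\mathfrak X=0$. Since $P$ is nonsingular, $\lambda_*>0$. Also
$$
\rho\ge N/2,\qquad\varpi=\bar\omega=R(N^2/9+N/5),\qquad\varpi/S^2\ge8R/81 .
$$
Thus (C1)–(C3) hold for large $n$. Moreover $\lambda_m\ge\alpha R/3$, and $\delta\le N\sqrt R$ for large $n$. Hence
$$
\delta^2\ell/\lambda_m^2\le72N^2\ell/R\to0,
$$
which gives (C4) and the $o(n)$ assertion.

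**Step 2: One cluster mixes the two blocks.** Choose the split of the type-1 nodes into two blocks of size $n$ uniformly at random. Let $F$ be the larger estimated cluster of type 1, with all ties resolved by a fixed rule that does not use the split. Then $n\le|F|<2n$.

We can couple $A$ with an Erdős–Rényi graph of edge probability $1/2$, independent of $X$ and of the split, so that the graphs agree with probability at least $1-1/N$. When the algorithm is run on the latter graph, $F$ is independent of the split. Given $F$, its number of nodes from the first block is then hypergeometric, with mean $|F|/2$ and variance at most $n/2$. By Chebyshev's inequality, this number is within $n/4$ of its mean with probability at least $1-8/n$.

Consequently there is a fixed split for which, with probability at least $1-8/n-1/N$, the cluster $F$ contains at least $n/4$ nodes from each type-1 block. We use that split. On this event $\mathbf 1_F\notin\operatorname{col}(Z)$, because $|F|<2n$.

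All nodes of $F$ share one centroid. Unless this centroid, multiplied by $O^\top$, is equidistant from the two type-1 population centroids, all nodes of $F$ from one block are misclustered. It remains to exclude such a tie.

**Step 3: Ties have probability zero.** Since $R\ge N$ and $X$ has a density, $XX^\top$ has a density on the symmetric matrices, by comparison with the Wishart law. So does $\tilde L$, because $A$ is independent of $X$. By comparison with the Gaussian orthogonal ensemble, the law of $\operatorname{col}(U)$ is absolutely continuous with respect to the uniform law on $m$-dimensional subspaces.

Thus almost surely $\operatorname{col}(U)=\operatorname{col}(\mathcal U+\Gamma)$ for a unique $\Gamma$ in the linear space $\{\Gamma:\Pi\Gamma=0\}$, and $\Gamma$ has a density on that space. The matrix
$$
V(\Gamma)=(\mathcal U+\Gamma)(I+\Gamma^\top\Gamma)^{-1/2}
$$
has orthonormal columns spanning $\operatorname{col}(U)$, and $\mathcal U^\top V(\Gamma)$ is symmetric positive definite. It is therefore the unique such basis nearest to $\mathcal U$, so $UO^\top=V(\Gamma)$.

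Let the row vector $w\ne0$ be the difference of the two type-1 population centroids. Both have norm $n^{-1/2}$, so a tie for $F$ means
$$
\mathbf 1_F^\top V(\Gamma)\,w^\top=0 .
$$
For a fixed set $F$ with $\mathbf 1_F\notin\operatorname{col}(Z)$, the left side is real analytic in $\Gamma$. Its derivative at zero is the map $\Gamma\mapsto\mathbf 1_F^\top\Gamma w^\top$, which is positive at $\Gamma=(I-\Pi)\mathbf 1_Fw$. The function is therefore not identically zero, and its zero set has Lebesgue measure zero. There are finitely many sets $F$, so
$$
\Pr(|\mathcal M_1|\ge n/4)\ge1-8/n-1/N\to1 .\qquad\square
$$
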